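# The Smallest Valid Significance Level of the Deep Fisher Discriminant Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep Fisher discriminant (DFDA) two-sample test maps samples of sizes $n$ and $m$ through a neural network, keeps $k$ principal components, and reads a p-value off the $\chi^2_k$ distribution. We determine down to which significance level this p-value is valid for all networks and all data distributions at once. The answer is governed by
$$\theta_*=\frac{2(n^2+nm+m^2)}{5(n-m)^2}.$$
For $1<\theta<\theta_*$ and $k$ at least a constant times $\log(n+m)$, the test controls the type-1 error rate at critical values up to $\theta k$, with no error term and no assumption on the features. For $\theta>\max(1,\theta_*)$ and $1\ll k\ll n+m$, the error rate at $\theta k$ can exceed its nominal value by a factor exponential in $k$. The valid range disappears at the sample-size ratio $2+\sqrt3$. The proofs rest on a sharp bound on exponential moments of projections of biased coin flips.

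## 1 INTRODUCTION

Two-sample tests are often run at very small significance levels. A scan over many genetic variants, for example, needs a multiple-testing correction. Resampling is then expensive, and a closed-form null distribution is attractive.

Kirchler et al. (2020) proposed such a test for images, audio and other structured data. Their DFDA test compares the mean hidden-layer features of the two samples after a principal component analysis (PCA) fitted on the test data. They prove a $\chi^2$ limit for a fixed network and a fixed number of components.

Their experiments go beyond this guarantee. The number of components grows like $\sqrt{(n+m)/2}$, and they note that their Berry–Esseen bound does not survive the PCA. With equal sample sizes they nevertheless observe conservative error rates down to the level $5\cdot10^{-5}$. They also apply the test to groups of sizes 811 and 152.

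In this work, we ask at which levels the test is valid *whatever the network does*. Conditions on moments or leverages are hard to justify here, since a transferred network may have units that respond to only a handful of observations. We show that the ratio of the sample sizes decides the matter, and we compute the boundary exactly. For a ratio of $2:1$, for instance, the test is valid down to levels of about $e^{-0.385k}$ and no further.

## 2 PROBLEM STATEMENT & NOTATION

We observe independent i.i.d. samples of sizes $n\le m$ in $\mathbb R^d$, and put $N=n+m$. We always assume the null hypothesis that both have the same distribution.

A network $\phi$, independent of these data, maps them to features. The features are centered and reduced to $k\le N-1$ dimensions by a PCA of the pooled sample, which does not see the group labels. Let $F\in\mathbb R^{N\times k}$ be the result and $D\in\mathbb R^k$ the difference of its two group means. With a ridge $\rho>0$, the DFDA statistic is
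$$T=\frac{nm}{N}\,D^\top\Big(\frac{F^\top F}{N-1}+\rho I\Big)^{-1}D .$$
We study the worst-case type-1 error rate
$$\operatorname{size}(x):=\sup\Pr(T\ge x).$$
Here $n,m,k$ are fixed, and the supremum is over $d$, the data distribution, $\phi$ and $\rho$.

Label observation $j$ with $\xi_j=\sqrt{m/n}$ if it is in the first sample and $\xi_j=-\sqrt{n/m}$ otherwise. Then $F^\top\xi=\sqrt{nm}\,D$. As $\rho\downarrow0$, the statistic $T$ therefore increases to $\frac{N-1}N\|P_F\xi\|^2$, where $P_F$ projects onto the column space of $F$. Enlarging that space if necessary gives
$$T\le Q:=\|P\xi\|^2 \tag{1}$$
for an orthogonal projection $P$ of rank $k$ with $P\mathbf 1=0$.

List the pooled sample in random order, and condition on this list and on $\phi$. Then $P$ is fixed and $\xi$ is uniform over its $\binom Nn$ arrangements. We denote this law by $\Pr_{\rm perm}$. By *independent labels* we mean i.i.d. $\xi_j$ with the same marginal law, which has mean 0 and variance 1.

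Finally, put
$$\theta_*:=\frac{2(n^2+nm+m^2)}{5(n-m)^2},\qquad J(\theta):=\frac{\theta-1-\log\theta}2,$$
with $\theta_*=\infty$ for $n=m$. We have $\theta_*>1$ if and only if $m/n<2+\sqrt3$. For $\theta>1$, the nominal level $\Pr(\chi_k^2\ge\theta k)$ is at most $e^{-kJ(\theta)}$ and equals $e^{-kJ(\theta)+o(k)}$.

## 3 VALID SIGNIFICANCE LEVELS

In this section, we first identify $\theta_*$ through exponential moments. We then show that the test is valid below $\theta_*k$ and invalid above it.

### 3.1 The Critical Threshold

**Theorem 3.1.**

*(i) Let the labels be independent, with the marginal law determined by the ratio $m/n$, and let $0<s<1/2$. The inequality*
$$\mathbb E\,e^{s\|P\xi\|^2}\le(1-2s)^{-\operatorname{rank}(P)/2}$$
*holds for all orthogonal projections $P$, in all dimensions, if and only if $(1-2s)^{-1}\le\theta_*$.*

*(ii) For all $n,m,k$ and $x>0$ such that $y:=\big(1-\sqrt{N/(nm)}\big)\,x/k$ lies in $[1,\theta_*]$,*
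$$\operatorname{size}(x)\le e^{-kJ(y)}.$$

*Proof idea (details in Appendix A.1).* The Brascamp–Lieb inequality reduces (i) to one-dimensional integrals $\int e^{-LV}$ with $L\ge1$. We show that every sublevel set of $V$ is at most as long as the corresponding set for its quadratic approximation. This handles all $L$ at once. Part (ii) follows by coupling. ∎

### 3.2 Control of Type-1 Error

Theorem 3.1(ii) is explicit, but it is weaker than the $\chi^2$ tail. The next theorem shows that the test needs no correction.

**Theorem 3.2.** *For every $\theta>1$ and $\epsilon>0$ there is a constant $K$ with the following property. If $\theta_*\ge\theta+\epsilon$ and $K\log N\le k\le N-1$, then*
$$\operatorname{size}(x)\le\Pr(\chi^2_k\ge x)\qquad\text{for all }k+\epsilon\sqrt k\le x\le\theta k .$$
*The same bound holds for $\Pr_{\rm perm}(Q\ge x)$, for every rank-$k$ orthogonal projection $P$ with $P\mathbf 1=0$.*

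*Proof idea (details in Appendix A.2).* The exponential moment of $Q$ falls short of that of $\chi^2_k$ by a factor $\exp(-cs^2\sum_jP_{jj}^2)$. We extend this estimate to complex arguments and invert the transform. All errors, including those due to the discreteness of $Q$, are smaller than this gain. ∎

Thus, for fixed $\alpha_0<1/2$ and a suitable $K$, every level $\alpha\in[e^{-kJ(\theta)},\alpha_0]$ is valid. In this range the $\chi^2$ p-value is at least the exact permutation p-value, for every data set. The recommended choice $k=\sqrt{N/2}$ is covered once $N$ is large. Since only (1) is used, the PCA may be replaced by any procedure that ignores the labels, such as an autoencoder trained on the pooled test data.

### 3.3 Loss of Control

**Theorem 3.3.** *Let $n/N\to r\in(0,1/2)$, $k\to\infty$ and $k/N\to0$.*

*(i) If $\theta>\max(1,\lim\theta_*)$, there is $c>0$ such that eventually*
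$$\operatorname{size}(\theta k)\ge e^{ck}\Pr(\chi_k^2\ge\theta k).$$

*(ii) Fix $\alpha\in(0,1/2)$. Let $x_\alpha$ and $z_\alpha$ be the upper $\alpha$-quantiles of $\chi_k^2$ and of $Z\sim\mathcal N(0,1)$. Then*
$$\liminf\operatorname{size}(x_\alpha)\ge\Pr\Big(Z>z_\alpha\frac{\sqrt{2r(1-r)}}{1-2r}\Big),$$
*which exceeds $\alpha$ when $\lim m/n>2+\sqrt3$.*

*Both bounds are obtained with networks $\phi(x)=\tanh(W_1x)$ of width $d+1$ and arbitrarily small weights.*

*Proof idea (details in Appendix A.3).* Sparse one-hot features turn $T$ into Pearson's statistic. For (i), each unit responds to a large but constant number of observations on average. For (ii), each retained component responds to a single observation. ∎

These networks belong to the class $\mathcal{TF}_N$ of Kirchler et al. They vary with $N$, so there is no conflict with the limit theorem for a fixed network.

The main limitation is that $K$ comes from a compactness argument and is not explicit. Theorems 3.2 and 3.3 also leave open the boundary $\theta=\theta_*$, and the regime $x/k\to\infty$ for equal sample sizes.

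## 4 RELATED WORK

**Symmetric signs.** The closest result is due to Pinelis (1994), following Eaton and Efron (1970). For independent symmetric signs, $\Pr(Q\ge x)\le(2e^3/9)\Pr(\chi^2_k\ge x)$ for all $k$ and $x$. Two-sample labels are dependent and, for $n\neq m$, skewed. Theorem 3.2 handles both features and has constant 1 on its range. Lee and Kim (2026) give Hoeffding-type bounds for linear statistics of exchangeable variables.

**Sub-Gaussian quadratic forms.** Hsu et al. (2012) use the Gaussian linearization that we also use. Their bound involves a variance proxy, which exceeds 1 for skewed labels, so it misses the $\chi^2$ exponent. Spokoiny (2023) recovers Gaussian Chernoff-type bounds up to a factor $1+o(1)$, for sums of regular vectors with $k^2\ll N$. We need neither regularity nor $k^2\ll N$.

**Distributional approximation.** Permutation Berry–Esseen bounds (Fang and Röllin, 2015; Tian et al., 2025) have additive errors that depend on the data. Li et al. (2026) characterize the $F$ approximation of the one-sample Hotelling statistic for symmetric i.i.d. entries. Our high-frequency estimate follows the Fourier approach to quadratic forms of Bentkus and Götze (1997) in spirit.

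**Unbalanced groups.** At the ratio $2+\sqrt3$ the labels have zero excess kurtosis, so this number is already visible in the permutation variances of Box and Watson (1962) and Mardia (1971). Inflated error rates under case-control imbalance are familiar in genetics (Dey et al., 2017). To our knowledge, the boundary $\theta_*$ and the exact control below it are new.

**Tools.** Applying the Brascamp–Lieb inequality to projections of product measures goes back to Ball (1989); see also Rudelson and Vershynin (2015). The threshold $\theta_*$ is where $5V'''^2-3V''V''''$ vanishes at the minimum of our potential $V$. This expression is known from the period problem for oscillators (Schaaf, 1985).

## 5 EXAMPLES

Table 1 evaluates the boundary for the neuroimaging comparisons of Kirchler et al. and for two common allocation ratios. The entries come from the formulas in Section 2; we ran no simulations.

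**Table 1.** For $\log N\ll k\ll N$, the smallest uniformly valid level is $e^{-kJ(\theta_*)+o(k)}$.

| Design | $\theta_*$ | $J(\theta_*)$ |
|---|---|---|
| MCI (287) vs. AD (314) | 148.7 | 71.4 |
| AD (314) vs. CN (490) | 6.36 | 1.76 |
| MCI (287) vs. CN (490) | 4.50 | 1.00 |
| Ratio 2:1 | 2.8 | 0.385 |
| Ratio 3:1 | 1.3 | 0.019 |
| *APOE* ε4 (152) vs. ε3 (811) | 0.74 | no valid range |

At the ratio of the *APOE* comparison, Theorem 3.3(ii) gives a limiting worst-case error rate above $0.107$ at nominal level $0.05$. At nominal level $5\cdot10^{-8}$ the lower bound is about $3\cdot10^{-5}$. These figures concern the design and do not show that the reported finding is false. They do support calibrating such designs by permutation.

## A PROOF OF THEOREMS

Positive constants $c,C$ may change from line to line. Labels are independent unless the subscript "perm" appears. Put
$$\mu=\frac{m-n}N=\tanh b,\qquad\sigma^2=1-\mu^2,\qquad\tau_*=\theta_*-1=\frac{3(1-3\mu^2)}{10\mu^2}.$$
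Then $\sigma\xi_j-\mu\in\{\pm1\}$. The third and fourth cumulants of $\xi_j$ are $\kappa_3=2\mu/\sigma$ and $\kappa_4=-2(1-3\mu^2)/\sigma^2$. Define
$$M(u)=\mathbb Ee^{u\xi_1}=e^{\mu u/\sigma}\frac{\cosh(u/\sigma-b)}{\cosh b},\qquad R(u)=M(u)e^{-u^2/2}.$$

Write $P=WW^\top$ with $W^\top W=I_k$. Let $g=WG$ with $G\sim\mathcal N(0,I_k)$, and let $Z\sim\mathcal N(0,1)$. The leverages $c_j=P_{jj}\in[0,1]$ sum to $k$, so
$$\ell:=\sum_jc_j^2\in[k^2/N,\,k].$$

We use two tools. First, for $\operatorname{Re}z<1/2$ let $\tau(z)=2z/(1-2z)$, and let $\omega=\omega_1+i\omega_2$ be a square root of $\tau(z)$. A Gaussian integral gives, for $y\in\mathbb R^N$,
$$(1-2z)^{k/2}e^{z\|Py\|^2}=\mathbb E_G\exp\sum_j\big(\omega g_jy_j-\omega^2g_j^2/2\big). \tag{2}$$
Second, the geometric Brascamp–Lieb inequality (Ball, 1989), written for Gaussian measure, states that for measurable $f_j\ge0$,
$$\mathbb E\prod_{c_j>0}f_j(g_j)\le\prod_{c_j>0}\Big(\mathbb E f_j(\sqrt{c_j}Z)^{1/c_j}\Big)^{c_j}. \tag{3}$$
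In all our applications, indices with $c_j=0$ contribute factors at most 1, and we omit them.

### A.1 Proof of the critical threshold

**Lemma A.1.** *Let $I(L,\tau)=\mathbb E\big[R(\sqrt{\tau/L}\,Z)^L\big]$ for $L\ge1$.*

*(i) If $0\le\tau\le\tau_*$, then $I(L,\tau)\le1$.*

*(ii) If $0\le\tau\le\tau_1<\tau_2\le\tau_*$, then $I(L,\tau)\le e^{-c\tau^2/L}$ with $c=c(\tau_1,\tau_2)$.*

*(iii) Fix $\mu\in(0,1)$. As $L\to\infty$, locally uniformly in $\tau>0$,*
$$I(L,\tau)\ge1+\frac{5\kappa_3^2\tau^2(\tau-\tau_*)+o(1)}{24L}.$$

*Proof.* For (i) and (ii) we may assume $\tau>0$, so that $\mu^2<1/3$.

**1. Sublevel sets.** Let $\gamma=\sigma^2/\tau$, $a=\gamma-\mu^2$ and $V(u)=\gamma u^2/2-\log R(\sigma u)$. Then
$$V(0)=V'(0)=0,\qquad V''(u)=a+\tanh^2(u-b).$$
The assumption $\tau\le\tau_*$ gives $a>0$ and
$$a(1-3\mu^2)\ge(7\mu^2-\mu^4)/3\ge\mu^2+\mu^4. \tag{4}$$
By strong convexity, for each $h>0$ there is a unique $y=y(h)$ with $V(y-h)=V(y+h)=:U(h)$, and $y$ is smooth. The set $\{V\le U(h)\}$ has length $2h$. Hence
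$$I(L,\tau)=\sqrt{\frac{L\gamma}{2\pi}}\int_{\mathbb R}e^{-LV}=2\sqrt{\frac{L\gamma}{2\pi}}\int_0^\infty e^{-LU}. \tag{5}$$
Put $A=\frac12[V'(y+h)-V'(y-h)]$ and $B=\frac12[V'(y+h)+V'(y-h)]$. Implicit differentiation gives $y'=-B/A$ and $U'=A-B^2/A$.

**2. Two identities.** Fix $h$, and set
$$t=\tanh(b-y),\quad\nu=1-t^2,\quad w(x)=\frac{\nu\sinh^2x}{1+\nu\sinh^2x},\quad\bar w=\frac1h\int_0^hw.$$
The addition formula for $\tanh$ yields
$$\tfrac12[V'(y+x)+V'(y-x)]=V'(y)-t\,w(x), \tag{6}$$
$$\tfrac12[V''(y+x)+V''(y-x)]=V''(y)+w(x)\big(1-3t^2+2t^2w(x)\big). \tag{7}$$
Integrating (6) over $[0,h]$ gives $V'(y)=t\bar w$. The left side has the sign of $y$ and the right side that of $b-y$. Therefore $0\le y\le b$, $0\le t\le\mu$ and $\nu\ge2/3$.

**3. Bounding $A$.** The derivative of $x(1-x^2)/(a+x^2)$ has the sign of $a(1-3x^2)-x^2-x^4$. By (4), this function increases on $[0,\mu]$, and its value at $\mu$ is $\mu\tau$. Taking $x=\tanh(b-u)$ shows that $-V'''\le2\mu\tau V''$ on $[0,b]$. Consequently
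$$V''(y)\ge\gamma-2\mu\tau V'(y)\ge\gamma-2\mu^2\tau\bar w.$$
Integrating (7) now gives
$$A\ge h\big[\gamma+(1-3\mu^2-2\mu^2\tau)\bar w\big]\ge\gamma h.$$

**4. Bounding $B$.** Since $\nu\ge1/3$,
$$(\sqrt w)'=\sqrt\nu\,\cosh x\,(1+\nu\sinh^2x)^{-3/2}\le\sqrt\nu.$$
By (6) and Cauchy–Schwarz,
$$|B|=t\,(w(h)-\bar w)=\frac th\int_0^hxw'(x)\,dx\le\frac{2t\sqrt\nu}h\int_0^hx\sqrt{w(x)}\,dx\le2th\sqrt{\nu\bar w/3}.$$
As $t^2\nu\le\mu^2\sigma^2$, we obtain $B^2/A\le\frac43\mu^2\tau h\bar w$.

**5. Conclusion.** Steps 3 and 4 give
$$U'(h)\ge\gamma h+\big(1-3\mu^2-\tfrac{10}3\mu^2\tau\big)h\bar w=\gamma h+(1-3\mu^2)(1-\tau/\tau_*)\,h\bar w.$$
So $U(h)\ge\gamma h^2/2$, and (5) proves (i).

In (ii), the coefficient of $h\bar w$ is bounded below, and $\bar w\ge c\min(1,h^2)$. Thus $U(h)\ge\gamma h^2/2+c\min(h^2,h^4)$. Substitute $h=|Z|/\sqrt{L\gamma}$ in (5). On $\{|Z|\ge1\}$ the extra term contributes a factor at most $e^{-c\tau^2/L}$. Since $\tau^2/L$ is bounded, (ii) follows.

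For (iii), restrict the expectation to $|Z|\le L^{1/12}$, where
$$L\log R(\sqrt{\tau/L}\,Z)=\frac{\kappa_3\tau^{3/2}Z^3}{6\sqrt L}+\frac{\kappa_4\tau^2Z^4}{24L}+O\big(|Z|^5L^{-3/2}\big).$$
Expanding the exponential gives $1+\tau^2(3\kappa_4+5\kappa_3^2\tau)/(24L)+o(1/L)$. Finally, $3\kappa_4=-5\kappa_3^2\tau_*$. ∎

*Proof of Theorem 3.1.* (i) Let $\tau=\tau(s)=(1-2s)^{-1}-1$. By (2) and (3),
$$(1-2s)^{k/2}\,\mathbb Ee^{sQ}=\mathbb E\prod_jR(\sqrt\tau g_j)\le\prod_jI(1/c_j,\tau)^{c_j}.$$
This is at most 1 if $\tau\le\tau_*$. For the projection onto the constant vectors in $\mathbb R^L$, the left side equals $I(L,\tau)$. If $\tau>\tau_*$, it exceeds 1 for large $L$.

(ii) Draw $N$ independent labels $\xi'$, of which $n'$ are positive. Flip $|n'-n|$ uniformly chosen labels of the type that is in excess. The resulting $\xi$ has law $\Pr_{\rm perm}$ and is independent of $n'$. By symmetry, $\mathbb E[\xi'\mid\xi]=\lambda\xi$, where
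$$\lambda=1-\frac{\mathbb E\|\xi-\xi'\|^2}{2N}=1-\frac{N\,\mathbb E|n'-n|}{2nm}\ge1-\frac12\sqrt{\frac N{nm}}.$$
Jensen's inequality gives $\mathbb E_{\rm perm}e^{s\lambda^2Q}\le\mathbb Ee^{sQ}$. Now use (1), part (i), $\lambda^2\ge1-\sqrt{N/(nm)}$, and Markov's inequality with $s=(1-1/y)/2$. ∎

### A.2 Proof of type-1 error control

By (1), it suffices to bound $\Pr_{\rm perm}(Q\ge x)$. If Theorem 3.2 fails, there is a sequence of counterexamples $(n,m,k,P,x)$ with $k/\log N\to\infty$. All statements below hold far enough along this sequence, and constants depend only on $\theta$ and $\epsilon$.

Put $s_1=(1-1/\theta)/2$ and
$$\Phi(z)=(1-2z)^{k/2}\,\mathbb E_{\rm perm}e^{zQ}.$$
The permutation law is the independent law conditioned on $S:=\sum_j\xi_j=0$. Since $S\in(2/\sigma)\mathbb Z$, and by Stirling's formula,
$$\mathbb 1\{S=0\}=\frac1\pi\int_0^\pi e^{i\sigma\vartheta S}d\vartheta,\qquad p_0:=\Pr(S=0)=\sqrt{\frac2{\pi N\sigma^2}}\,\big(1+O(1/N)\big). \tag{8}$$
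The tilted variance $v=(\log M)''$ satisfies $v(0)=1$ and $v\le\sigma^{-2}\le3/2$, and $v',v''$ are bounded. Because a label takes two values,
$$\frac{|M(u+i\beta)|}{M(u)}=\sqrt{1-\sigma^2v(u)\sin^2(\beta/\sigma)}\le e^{-\sigma^2v(u)\sin^2(\beta/\sigma)/2}. \tag{9}$$
For $u\in\mathbb R^N$, we write $\Pr_u$ and $\mathbb E_u$ for the product law tilted by $e^{\sum_j u_j\xi_j}$.

**Lemma A.2.** *There is $\delta>0$ such that:*

*(a) $|\Phi(z)|\le\exp\big(C\ell(|z|+1/k)^2\big)$ whenever $\operatorname{dist}(z,[0,s_1])\le\delta$;*

*(b) $|\Phi(z)|\le\exp(-c\ell s^2)$ whenever $C/k\le s\le s_1$ and $|z-s|\le\delta s$.*

*Proof.* Let $a_j=u_j+i\beta_j=\omega g_j$. Then $\sum_j a_j=0$, because $P\mathbf 1=0$. By (2),
$$\Phi(z)=\mathbb EY,\qquad Y:=\mathbb E_{\rm perm}\exp\sum_j(a_j\xi_j-a_j^2/2).$$

**1. Removing the conditioning.** Let $\Omega=\sigma^2\sum_jv(u_j)e^{2i\beta_j/\sigma}$. For some $\vartheta_0$,
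$$\sigma^2\sum_jv(u_j)\big[\sin^2(\beta_j/\sigma+\vartheta)-\sin^2(\beta_j/\sigma)\big]=|\Omega|\sin^2(\vartheta-\vartheta_0)-\tfrac12(|\Omega|-\operatorname{Re}\Omega).$$
Hence (8) and (9) give $|Y|\le e^{\mathcal E}\prod_jR(u_j)e^{\Theta(a_j)}$, where
$$\Theta(u+i\beta)=\tfrac12\big(\beta^2-\sigma^2v(u)\sin^2(\beta/\sigma)\big),$$
$$\mathcal E=\frac{|\Omega|-\operatorname{Re}\Omega}4+\log\Big(\frac1{\pi p_0}\int_0^\pi e^{-|\Omega|\sin^2(\vartheta)/2}\,d\vartheta\Big).$$
Taylor's theorem shows that, for a scalar $a=u+i\beta$,
$$|\Theta(a)|\le C\beta^2\min(1,|a|),\qquad|\Theta(a)+\Theta(-a)|\le C\beta^2|a|^2. \tag{10}$$

**2. Bounding $\mathcal E$.** The linear terms in $\Omega$ sum to zero, so
$$|\Omega-N\sigma^2|\le C\|a\|^2,\qquad|\operatorname{Im}\Omega|\le C\|\beta\|\|a\|.$$
Suppose first that $\|a\|^2\le c_0N$, for a small constant $c_0$. The first term of $\mathcal E$ is then at most $(\operatorname{Im}\Omega)^2/(8\operatorname{Re}\Omega)\le C\|\beta\|^2\|a\|^2/N$. The integral equals $\sqrt{2\pi/|\Omega|}\,(1+O(1/N))$, so the second term is at most $C(1+\|a\|^2)/N$.

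If $\|a\|^2>c_0N$, the bound $|\Omega|\le\sigma^2\sum_j v(u_j)$ shows that the first term is at most $C\|\beta\|^2$. The second is at most $\log(1/p_0)\le C\|a\|^2(\log N)/N$.

With $\lambda=\omega_2^2+|\omega|^2(\log N)/N$, both cases give
$$\mathcal E\le C(1+\|a\|^2)/N+C\lambda\|g\|^2\min(1,\|a\|^2/N).$$
Jensen's inequality for the convex function $x^2/(1+x)$ on $[0,\infty)$ yields
$$\|g\|^2\min(1,\|a\|^2/N)\le2\sum_jg_j^2\min(1,|a_j|^2).$$
Therefore
$$|Y|\le e^{C/N}\prod_jR(\omega_1g_j)e^{H(g_j)}, \tag{11}$$
where $H(y)=\Theta(\omega y)+C\lambda y^2\min(1,|\omega y|^2)+C|\omega|^2y^2/N$.

**3. Reduction to one dimension.** Take $\tau_1=\theta-1+\epsilon/2$ and $\tau_2=\theta-1+\epsilon$. Fix $p>1$ with $p(\theta-1+\epsilon/4)\le\tau_1$, and let $p'$ be its conjugate exponent. For small $\delta$, we have $p\omega_1^2\le\tau_1$ and $|\omega_2|\le C\sqrt\delta$.

For $L\ge1$ put $X=L\,H(Z/\sqrt L)$. By (10),
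$$\mathbb EX\le C|\omega|^2\Big(\frac\lambda L+\frac1N\Big),\qquad|X|\le C\lambda Z^2\min\Big(1,\frac{|\omega Z|}{\sqrt L}\Big)+\frac{C|\omega|^2Z^2}N.$$
In particular, $p'|X|\le Z^2/4$ when $\delta$ is small. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives
$$\log\mathbb Ee^{p'X}\le C|\omega|^2(\lambda/L+1/N).$$
By Hölder's inequality and Lemma A.1(ii),
$$\mathbb E\big[R(\omega_1Z/\sqrt L)^Le^X\big]\le I(pL,p\omega_1^2)^{1/p}\big(\mathbb Ee^{p'X}\big)^{1/p'}\le\exp\Big(\frac{C\omega_2^4-c\omega_1^4}L+\frac{C|z|}N\Big).$$
In the last step we absorbed $\omega_1^2\omega_2^2$ by Young's inequality and used $(\log N)/N\to0$. Applying (3) to (11) now gives
$$\log|\Phi(z)|\le\ell(C\omega_2^4-c\omega_1^4)+C(1+k|z|)/N.$$
Since $1/N\le\ell/k^2$, this proves (a). In (b), we have $\omega_1^2\ge cs$ and $|\omega_2|\le C\delta|\omega_1|$, so the claim follows after decreasing $\delta$. ∎

Fix $t_0=\delta/2$. We may assume that $\delta$ is so small that $(1+4t^2)^{-1/4}\le e^{-3t^2/4}$ for $|t|\le t_0$.

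**Lemma A.3.** *For $0\le s\le s_1$ and $t_0\le|t|\le k^{3/4}/\ell$,*
$$\big|\mathbb E_{\rm perm}e^{(s+it)Q}\big|\le e^{-ck}(1-2s)^{-k/2}.$$

*Proof.* Assume $t>0$. By (8) and $1/p_0=e^{o(k)}$, it suffices to prove the bound for $\mathbb Ee^{(s+it)Q+i\vartheta S}$, uniformly in $\vartheta$.

**1. Tilting.** With $u=\sqrt{2s}\,g$, this expectation equals
$$\mathbb E_G\Big[\prod_jM(u_j)\;\mathbb E_ue^{itQ+i\vartheta S}\Big].$$
Theorem 3.1(i) gives $\mathbb E_G\prod_j M(u_j)\le(1-2s)^{-k/2}$. For a small constant $c_1$ it also gives
$$\mathbb E_G\Big[e^{c_1\|G\|^2}\prod_jM(u_j)\Big]=(1-2c_1)^{-k/2}\,\mathbb Ee^{sQ/(1-2c_1)}\le C^k.$$
So the event $\|G\|^2>C_1k$ contributes at most $e^{-k}$ when $C_1$ is large. It remains to show that $|\mathbb E_ue^{itQ+i\vartheta S}|\le e^{-ck}$ for every fixed $u$ with $\|u\|^2\le C_1k$.

**2. Reduction to one dimension.** Let $\zeta=\xi-\mathbb E_u\xi$, and let $M_j$ be the moment generating function of $\zeta_j$ under $\Pr_u$. Up to an additive constant, $tQ+\vartheta S=t\|P\zeta\|^2+\sum_j\lambda_j\zeta_j$ with real $\lambda_j$. Put $\Gamma=(1+4t^2)^{-1}$. Then (2), with $z=it$, and (3) give
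$$|\mathbb E_ue^{itQ+i\vartheta S}|\le\Gamma^{k/4}\prod_j\mathcal I_j^{c_j},\qquad\mathcal I_j=\int e^{-\Gamma y^2/2}\big|M_j(\omega\sqrt{c_j}\,y+i\lambda_j)\big|^{1/c_j}\frac{dy}{\sqrt{2\pi}}. \tag{12}$$
With $\varrho=\sqrt{1-\Gamma}$, we have $\omega_1^2=\varrho(1-\varrho)/2$ and $\omega_2^2=\varrho(1+\varrho)/2$. Choosing $\omega_2>0$, we get
$$\omega_1^2\le\Gamma/4,\qquad c\le\omega_2\le1,\qquad\Gamma-\omega_1^2+\omega_2^2=1.$$
Since $v\le3/2$, the integrand is at most $e^{-\Gamma y^2/4}$. Thus $\mathcal I_j\le\sqrt{2/\Gamma}\le Ct$ for every $j$.

**3. Indices with a small tilt.** Fix a small $\nu>0$, and suppose $|u_j|\le\nu$. The region $|\omega_1\sqrt{c_j}\,y|>\nu$ contributes at most $Ct\,e^{-\nu^2/(2c_j)}\le C_\nu t\sqrt{c_j}$ to $\mathcal I_j$. Elsewhere the tilted variances lie within $C\nu$ of 1, and (9) bounds the integrand by
$$\exp\Big(-\frac{\Gamma'y^2}2-\frac{\kappa}{2h^2}\sin^2(hy+\lambda_j/\sigma)\Big).$$
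Here $h=\omega_2\sqrt{c_j}/\sigma$, $\kappa=(1-C\nu)\omega_2^2$ and $\Gamma'=\Gamma-(1+C\nu)\omega_1^2\ge\Gamma/2$.

The periodic factor has nonnegative Fourier coefficients when $\lambda_j=0$, so the integral of this bound over $\mathbb R$ is largest in that case. We split it into three parts.

- The region $|hy|\le\nu$ contributes at most $(\Gamma'+\kappa(1-\nu^2))^{-1/2}\le1+C\nu$.
- The region $\nu<|hy|\le\pi/2$ contributes at most $C_\nu h$.
- The period centered at $hy=l\pi$, for $l\ne0$, contributes at most $Ce^{-\Gamma'l^2/h^2}$. These terms sum to at most $Ch/\sqrt{\Gamma}$.

Hence $\mathcal I_j\le1+C\nu+C_\nu t\sqrt{c_j}$.

**4. Averaging.** Give index $j$ the weight $c_j/k$, and let $\varkappa=\sqrt{\ell/k}\le t^{-1/2}k^{-1/8}$. By Cauchy–Schwarz, the weighted mean of $\sqrt{c_j}$ is at most $\varkappa$. The indices with $|u_j|>\nu$ have total weight at most $\sum_j c_j|u_j|/(\nu k)\le C_\nu\varkappa$. By the AM–GM inequality, the $k$-th root of the bound (12) is at most
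$$\Gamma^{1/4}(1+C\nu+C_\nu t\varkappa)(Ct)^{C_\nu\varkappa}\le(1+C\nu)(1+4t_0^2)^{-1/4}+o(1),$$
uniformly in $t$. For small $\nu$, this is bounded by a constant less than 1. ∎

**Lemma A.4.** *If $\kappa_4\ell/k-\kappa_3^2k/N\to-\Delta$, then $(Q-k)/\sqrt k\to\mathcal N(0,2-\Delta)$ in distribution under $\Pr_{\rm perm}$.*

*Proof.* Fix $y>0$. Let $s=y/\sqrt k$, $\tau=\tau(s)\sim2y/\sqrt k$ and $u=\sqrt\tau g$. The variable $Y$ from Lemma A.2 is now
$$Y=\frac{\Pr_u(S=0)}{p_0}\prod_jR(u_j).$$
By the Gaussian Poincaré inequality, $\sum_j g_j^3$ and $\sum_j g_j^4$ have variance $O(k)$. Their means are $0$ and $3\ell$. Also $\mathbb E\sum_j|u_j|^5\to0$. Hence
$$\sum_j\log R(u_j)=\kappa_4\tau^2\ell/8+o_P(1).$$

Under $\Pr_u$, the sum $S$ has mean $\kappa_3\tau k/2+O_P(k^{1/4})$ and variance $N(1+o_P(1))$. The point probabilities of a sum of independent Bernoulli variables with total variance $V$ differ from the matching normal density by $O(1/V)$ (see Pitman, 1997). Therefore
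$$\Pr\nolimits_u(S=0)/p_0=\exp\big(-\kappa_3^2\tau^2k^2/(8N)\big)+o_P(1).$$
So $Y\to e^{-\Delta y^2/2}$ in probability.

Since $\tau\to0$, Step 3 of Lemma A.2 also applies to the square of (11), with $I(2pL,2p\tau)\le1$. It gives $\mathbb EY^2=O(1)$. Thus $\Phi(s)\to e^{-\Delta y^2/2}$, that is,
$$\mathbb E_{\rm perm}e^{y(Q-k)/\sqrt k}\to e^{(2-\Delta)y^2/2}.$$
Here $\Delta\le2$, because $\mathbb E_{\rm perm}Q=kN/(N-1)\ge k$. Convergence to a moment generating function on an open interval implies weak convergence (Mukherjea et al., 2006). ∎

*Proof of Theorem 3.2.* Let
$$s=\tfrac12(1-k/x)\in[c/\sqrt k,\,s_1],\qquad\eta=\ell s^2,\qquad\psi(z)=(1-2z)^{-k/2}e^{-zx}.$$
Write $p_\chi=\Pr(\chi_k^2\ge x)$ and $\mathcal R=\Pr_{\rm perm}(Q\ge x)/p_\chi$. By assumption, $\mathcal R>1$. Passing to a subsequence, we may assume that $\mu$, $k/N$, $\ell/k$, $s\sqrt k$ and $\eta$ converge in $[0,\infty]$.

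Let $\tilde p$ be the density of $(x/k)\chi_k^2$. Then $p_\chi=\psi(s)\int_0^\infty e^{-sy}\tilde p(x+y)\,dy$, and
$$|\psi(s+it)|/\psi(s)=(1+4t^2x^2/k^2)^{-k/4}.$$
The local normal approximation of $\tilde p$ gives
$$p_\chi\asymp\frac{\psi(s)}{s\sqrt k},\qquad\text{and}\qquad p_\chi\sim\frac1{2\pi s}\int|\psi(s+it)|\,dt\quad\text{if }s\sqrt k\to\infty. \tag{13}$$

**1. Large leverages.** Suppose $\lim\ell/k>0$. If $s\sqrt k\to\infty$, Markov's inequality and Lemma A.2(b) give $\mathcal R\le Cs\sqrt k\,e^{-c\eta}\to0$.

Otherwise $(x-k)/\sqrt k$ has a finite positive limit. Since $\kappa_4\le-c$, Lemma A.4 applies with $\Delta>0$, and $\lim\mathcal R<1$. Both cases are contradictions, so from now on $\ell=o(k)$.

**2. Fourier inversion.** Let $t_1=k^{3/4}/\ell$. Then $s/t_1=\eta/(sk^{3/4})=o(\eta)$. By Graham and Vaaler (1981), the function $e^{-sy}\mathbb 1\{y\ge0\}$ has a continuous majorant $f$ at $L^1$-distance at most $2\pi/t_1$ whose transform $\hat f(t)=\int f(y)e^{-ity}dy$ vanishes for $|t|>t_1$. In particular, $\hat f(t)=(s+it)^{-1}+O(1/t_1)$.

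From $\mathbb 1\{Q\ge x\}\le e^{s(Q-x)}f(Q-x)$ we obtain
$$\mathcal R\le\int\Phi(s+it)\,\mathcal K(t)\,dt,\qquad\mathcal K(t):=\frac{\hat f(t)\psi(s+it)}{2\pi p_\chi}.$$
The same inversion with $\chi^2_k$ in place of $Q$ evaluates $\int\mathcal K$. Using $\tilde p\le C/\sqrt k$ and (13), we get
$$\int\mathcal K=1+o(\eta),\qquad|\mathcal K(t)|\le C(1+\eta)\sqrt k\,(1+4t^2)^{-k/4}.$$
We have $t_1\le N$, $c/N\le\eta\le k$ and $N=e^{o(k)}$. By Lemma A.3, the range $|t|>t_0$ therefore contributes $O(e^{-ck})=o(\min(1,\eta))$ to both $\int\Phi\mathcal K$ and $\int\mathcal K$.

**3. The case $\lim\eta>0$.** Here $s\sqrt k\to\infty$. By Lemma A.2(b) and (13), the range $|t|\le\delta s$ contributes at most $(1+o(1))(1+o(\eta))e^{-c\eta}$.

For $\delta s\le|t|\le t_0$, Lemma A.2(a) gives $|\Phi(s+it)|\le e^{C\ell t^2}\le e^{kt^2/4}$. This range contributes at most $C(1+ks^2)e^{-cks^2}\to0$. Hence $\limsup\mathcal R<1$, a contradiction.

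**4. The case $\eta\to0$.** Since $\Phi(0)=1$, Lemma A.2(a) and the Borel–Carathéodory inequality give
$$|\Phi(z)-1|\le C\big(e^{C\ell(|z|+1/k)^2}-1\big)\qquad\text{for }\operatorname{dist}(z,[0,s_1])\le\delta/2. \tag{14}$$
Indeed, for $|z|\le\delta/2$ we apply that inequality on the disc of radius $2|z|$ about 0. For the other $z$ we apply it, through a conformal map, on the whole $\delta$-neighborhood of $[0,s_1]$.

Put $\Psi(\zeta)=(\Phi(s\zeta)-1)/\eta$. Step 2 gives
$$\frac{\mathcal R-1}\eta\le\operatorname{Re}\int_{|t|\le t_0}\Psi(1+it/s)\,\mathcal K(t)\,dt+o(1). \tag{15}$$
Lemma A.2(b) gives $\Psi(1)\le-c$. In the variable $y=t\sqrt k$, (14) shows that the integrand is dominated by $C(1+y^2)e^{-y^2/2}$.

Suppose $s\sqrt k\to\infty$. The functions $\Psi$ are uniformly bounded near 1, hence equicontinuous there. The right side of (15) is then $\Psi(1)+o(1)$, which is eventually negative.

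Suppose instead that $s\sqrt k\to y_0\in(0,\infty)$. By (14) and Montel's theorem, a subsequence of $\Psi$ converges locally uniformly to an entire function bounded by $C|\zeta|^2$. This function must be $-c_2\zeta^2$, with $c_2\ge c$. Along a further subsequence, the density of $\mathcal K(t)\,dt$ in the variable $y$ converges to $c_3(1+iy/y_0)^{-1}e^{-y^2}$, with $c_3>0$. The right side of (15) tends to
$$-c_2c_3\int(1+iy/y_0)\,e^{-y^2}dy=-c_2c_3\sqrt\pi<0.$$
In either case $\mathcal R<1$ eventually, which is the final contradiction. ∎

### A.3 Proof of the loss of control

*Proof of Theorem 3.3(i).* Let $d=k$, and fix a large $L$. An observation equals each basis vector $e_j$ with probability $L/N$, and is zero otherwise. Let $W_1$ be a small multiple of the identity, padded with a zero row. The PCA then loses no information.

Let $A_j$ and $B_j$ count the occurrences of $e_j$ in the two samples. As $\rho\downarrow0$, the statistic $T$ tends to $(N-1)/N$ times Pearson's statistic. Dropping the cell at zero, and writing $r_N=n/N$,
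$$\lim_{\rho\downarrow0}T\ge\frac{N-1}N\sum_{j=1}^kX_j,\qquad X_j=\frac{((1-r_N)A_j-r_NB_j)^2}{r_N(1-r_N)(A_j+B_j)},$$
where $X_j=0$ for an empty cell.

**1. A Poisson model.** First replace $r_N$ by $r$, and the counts by independent Poisson variables with means $rL$ and $(1-r)L$. Let
$$\Lambda_L(s)=\log\mathbb Ee^{sX_1},\qquad\Lambda(s)=\log\mathbb Ee^{sZ^2}.$$
The first function is finite everywhere. The function $s\theta-\Lambda(s)$ has maximum $J(\theta)$, attained only at $s_\theta=(1-1/\theta)/2$.

Given $A_1+B_1=l\ge1$, the variable $X_1$ is the squared normalized sum of $l$ independent labels. Hence, by (2),
$$e^{\Lambda_L(s)-\Lambda(s)}\ge\sum_{L/2\le l\le2L}\Pr(A_1+B_1=l)\,I(l,\tau(s)).$$
Since $\tau(s_\theta)=\theta-1>\tau_*$, Lemma A.1(iii) bounds this below by $(1-e^{-cL})(1+c/L)>1$. This holds for all large $L$, on a fixed neighborhood of $s_\theta$.

**2. Comparing rate functions.** Let $J_L(\theta)=\sup_{s\ge0}(s\theta-\Lambda_L(s))$. Suppose that $J_L(\theta)\ge J(\theta)$ for all large $L$. As $L\to\infty$, we have $X_1\to Z^2$ in distribution. The bound $\Lambda_L(s)\ge2\theta s+\log\Pr(X_1>2\theta)$ therefore shows that maximizers $s_L$ exist and stay bounded.

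By Fatou's lemma, any limit point $s$ satisfies $s\theta-\Lambda(s)\ge J(\theta)$. So $s_L\to s_\theta$. Step 1 then gives $J_L(\theta)<s_L\theta-\Lambda(s_L)\le J(\theta)$, a contradiction.

We may thus fix $L$ with $J_L(\theta)<J(\theta)$. Since $X_1$ is unbounded, $J_L$ is finite and continuous on $(1,\infty)$. Fix $\theta'>\theta$ with $J_L(\theta')<J(\theta)$. By Cramér's theorem,
$$\Pr\Big(\sum_jX_j\ge\theta'k\Big)=e^{-kJ_L(\theta')+o(k)}.$$
For large $C$, this remains true after intersecting with the event $\sum_j(A_j+B_j)\le Ck$.

**3. Returning to fixed sample sizes.** On that event, the multinomial and Poisson probabilities of each table differ by a factor $e^{o(k)}$, uniformly, because $k=o(N)$ and $r_N\to r$. Replacing $r$ by $r_N$ changes $\sum_j X_j$ by $o(k)$. Hence $\operatorname{size}(\theta k)\ge e^{-kJ_L(\theta')+o(k)}$, whereas $\Pr(\chi_k^2\ge\theta k)\le e^{-kJ(\theta)}$. ∎

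*Proof of Theorem 3.3(ii).* Let the data be uniform on $e_1,\dots,e_d$, with $d=N^3$. All observations are then distinct with probability tending to 1. Choose $W_1$ diagonal, padded with a zero row, so that $\phi(e_j)=h^je_j$ for a small $h>0$.

Let $\mathcal A$ be the set of the $k$ observations whose basis indices $j$ are smallest. As $h\to0$, the least singular value of their $k$ centered feature columns dominates the norm of all remaining columns. The column space of $F$ therefore converges to the span of these $k$ columns. Letting first $\rho\to0$ and then $h\to0$, the statistic $T$ tends to
$$T_0=\frac{N-1}N\Big(\sum_{j\in\mathcal A}\xi_j^2+\frac1{N-k}\Big(\sum_{j\in\mathcal A}\xi_j\Big)^2\Big).$$
The set $\mathcal A$ is a uniform $k$-subset of the observations, and $\xi_j^2=1+\kappa_3\xi_j$. The hypergeometric central limit theorem gives
$$\frac{T_0-k}{\sqrt k}\to\mathcal N\Big(0,\frac{(1-2r)^2}{r(1-r)}\Big).$$
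Since $\operatorname{size}(x_\alpha)\ge\Pr(T_0>x_\alpha)-o(1)$ and $(x_\alpha-k)/\sqrt k\to\sqrt2\,z_\alpha$, the claim follows. ∎
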